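# A best possible 2-approximation for the minmax regret assembly line worker assignment and balancing problem, given an exact solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assembly line worker assignment and balancing problem (ALWABP-2), tasks and heterogeneous workers are assigned to stations so as to minimize the cycle time. Pereira (2018) introduced its minmax regret version with interval task times and showed that solving the midpoint scenario exactly does not give a 2-approximation. We show that, given an exact solver, the factor 2 can be reached by other means. Our method solves polynomially many compact mixed integer programs, so it runs in polynomial time with an ALWABP-2 oracle. A second method attains the factor 2 + ε and only submits ALWABP-2 instances built on the original precedence graph, with at most twice as many workers and one extra task per original worker. No constant factor below 2 is attainable in polynomial time with such an oracle, even for two workers, unless the polynomial hierarchy collapses. We also show that, with n ≥ 3 tasks, the best solution that is optimal in some scenario has worst-case ratio exactly n − 1.

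*Keywords:* Line balancing; Robust optimization; Minmax regret; Approximation algorithms

## 1. Introduction

On an assembly line, a product passes through a sequence of stations, and at each one a worker carries out some of the assembly tasks. The most loaded station determines the cycle time. When workers differ in their skills, one must decide both where each worker stands and which tasks he or she performs. Minimizing the cycle time for a given workforce is the type-2 assembly line worker assignment and balancing problem, or ALWABP-2 (Miralles et al., 2007).

Task times are seldom known when the line is designed. Pereira (2018) describes each of them by an interval and asks for the solution whose largest loss against the optimal cycle time, over all realizations, is smallest. This is the minmax regret problem MMR-ALWABP.

For problems with a linear objective, the ability to solve the deterministic problem is enough to come within a factor 2 of the minmax regret. This paper asks which factor the same ability gives for the cycle time, which is a maximum of linear functions.

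### 1.1. Related work

Kasperski and Zieliński (2006) proved that an optimal solution of the midpoint scenario is a 2-approximation for combinatorial problems with linear interval costs; see Conde (2010) for an extension. Kasperski and Zieliński (2026) give approximation lower bounds for several such problems. When the deterministic problem can only be approximated, Ganesh et al. (2023) and Klasing et al. (2026) obtain guarantees that combine a multiple of the regret with a multiple of the optimal cost. These results also concern linear objectives.

Pereira (2018) obtains two theoretical results for the MMR-ALWABP. First, the maximum regret of a solution is attained in one of a few extreme scenarios, one per worker. Second, the midpoint guarantee fails: in an instance with three tasks and optimal regret 0, one of several midpoint optima has regret 1 (Lemma 4 of that paper). Similar descriptions of worst-case scenarios, together with solution procedures, are given for parallel machine scheduling by Xu et al. (2013) and Gao et al. (2020). To our knowledge, no constant-factor guarantee has been published for the MMR-ALWABP or for its special case without precedence constraints, which is makespan scheduling on unrelated machines.

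The exact solution of many minmax regret problems with linear costs is $\Sigma_2^p$-complete, see Deineko and Woeginger (2010), Grüne and Wulf (2023) and Grüne et al. (2026).

### 1.2. Contributions of this work

We determine the best constant factor that can be reached in polynomial time with an exact ALWABP-2 solver as an oracle.

- **The factor 2 is attainable** (Theorem 1, the main result). With $m$ workers and optimal regret $R^*$, it suffices to solve $O(m\log(R^*+2))$ compact mixed integer programs (MIPs). No restriction is placed on the number of workers, the precedence graph or the widths of the intervals.
- **The factor $2+\varepsilon$ is attainable with line balancing instances close to the input** (Theorem 2). These instances have at most $2m$ workers, and their precedence graph is the original one plus at most $m$ isolated tasks.
- **No constant factor below 2 is attainable** unless the polynomial hierarchy collapses (Theorem 3), even with two workers.

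We also extend Pereira's negative result from the midpoint to all scenarios (Proposition 1). With $n\ge3$ tasks, a heuristic that could solve every scenario and keep the best of all the optimal solutions would have worst-case ratio exactly $n-1$. A constant-factor method must therefore be able to return solutions that are optimal in no scenario.

### 1.3. Paper outline

Section 2 defines the problem and the computational model. Section 3 studies regret evaluation and scenario-based solutions. Section 4 presents the two approximation methods, and Section 5 proves the matching lower bound. Section 6 concludes.

## 2. Problem description

An instance has a set $T$ of $n$ tasks, a set $W$ of $m\ge2$ workers, a precedence digraph $G$ on $T$, and a set $T_w\subseteq T$ of tasks that each worker $w$ can perform. A solution gives every task to one worker who can perform it, and workers may remain idle. It is feasible if the workers can be ordered so that, for every arc $(t,t')$, the worker of $t$ equals or precedes the worker of $t'$.

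We write a solution as a matrix $x\in\{0,1\}^{W\times T}$ whose row $x_w$ marks the tasks of worker $w$. The set $\mathcal X$ of feasible solutions is assumed to be nonempty. It has an integer linear description of polynomial size (Borba and Ritt, 2014).

For each pair $(w,t)$ we are given integers $0\le p^-_{wt}\le p^+_{wt}$, both taken to be zero if $t\notin T_w$. A *scenario* is a real matrix $p$ with $p^-\le p\le p^+$, and $P$ is the set of scenarios. The cycle time of $x$ and the optimal cycle time are
$$c(x,p)=\max_{w\in W}p_w\cdot x_w,\qquad c^*(p)=\min_{y\in\mathcal X}c(y,p).$$
The ALWABP-2 asks for a solution attaining $c^*(p)$. The MMR-ALWABP asks for a solution attaining $R^*$, where
$$R(x)=\max_{p\in P}\{c(x,p)-c^*(p)\},\qquad R^*=\min_{x\in\mathcal X}R(x).$$
A solution $x$ is a *$\rho$-approximation* if $R(x)\le\rho R^*$.

If $p^-=p^+$, then $R^*=0$, and any finite factor requires an optimal solution of an NP-hard problem. We therefore assume, as the midpoint heuristic does, access to an *ALWABP-2 oracle*, which solves any deterministic instance in one step. The decision version of the ALWABP-2 is NP-complete, as it contains the partition problem. For polynomial-time algorithms this oracle is thus equivalent to an NP oracle, and to an exact MIP solver.

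## 3. Properties of the minmax regret problem

### 3.1. Regret evaluation

Let $C=c^*(p^-)$ and $\mu_w=p_w^-+p_w^+$. For $y\in\mathcal X$, let
$$L_w(y)=\max_{w'\ne w}p^-_{w'}\cdot y_{w'}$$
be the largest load of the other workers at the lower bounds. For $u\in\{0,1\}^T$, the regret caused by giving the tasks $u$ to worker $w$ is
$$g_w(u)=\max_{p\in P}\{p_w\cdot u-c^*(p)\}.$$
Finally, for $u,v\in[0,1]^T$ define
$$D_w(u,v)=\sum_{t\in T}\big[p^+_{wt}u_t(1-v_t)-p^-_{wt}v_t(1-u_t)\big].\tag{1}$$
This function is affine in each argument and nonincreasing in every $v_t$. For binary $u$ and $v$,
$$D_w(u,v)=\max_{p\in P}\,p_w\cdot(u-v).\tag{2}$$

The next lemma collects the basic facts. Part (a) restates Lemma 3 of Pereira (2018). The other parts adapt the comparisons behind the midpoint bound of Kasperski and Zieliński (2006).

**Lemma 1.** *Let $x\in\mathcal X$, $w\in W$, $u,u'\in\{0,1\}^T$ and $v\in[0,1]^T$.*

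*(a) $R(x)=\max_{w'}g_{w'}(x_{w'})$, and*
$$g_w(u)=\max_{y\in\mathcal X}\min\{D_w(u,y_w),\;p_w^+\cdot u-L_w(y)\}.\tag{3}$$
*In particular, $g_w(u)$ and $R(x)$ are integers.*

*(b) $g_w(u)\le p^+_w\cdot u-C$ and $g_w(u)\le g_w(u')+D_w(u,u')$.*

*(c) $D_w(u,u')-D_w(u',u)=\mu_w\cdot(u-u')$.*

*(d) $p^+_w\cdot(u-v)\le D_w(u,v)$ and $D_w(u,u')\le D_w(u,v)+D_w(v,u')$.*

**Proof.** The first identity in (a) follows by exchanging two maxima. For fixed $y$,
$$p_w\cdot u-c(y,p)=\min\Big\{p_w\cdot(u-y_w),\;p_w\cdot u-\max_{w'\ne w}p_{w'}\cdot y_{w'}\Big\}.$$
Both terms are maximized by the scenario with $p_{wt}=p^+_{wt}$ when $u_t=1$ and all other times at their lower bounds. Maximizing over $y$ gives (3).

Part (b) follows from $c^*(p)\ge C$ and from (2). Part (c) follows from (1). For binary $v$, part (d) follows from (2). Both inequalities in (d) are affine in $v$, so they extend to $[0,1]^T$. □

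For an integer $r\ge0$, let
$$Y_w(r)=\{y\in\mathcal X: L_w(y)\le C+r\}.$$
This set is nonempty, since it contains any optimal solution for $p^-$. We call worker $w$ *$r$-heavy* in $x$ if $p^+_w\cdot x_w>C+2r$.

By Lemma 1(b), a worker who is not $r$-heavy causes regret at most $2r$. The next lemma shows that, in a good solution, a heavy worker can be analyzed as in a problem with a linear objective and feasible set $Y_w(r)$.

**Lemma 2.** *Let $R(x)\le r$ and $w\in W$.*

*(a) $c(x,p^-)\le C+r$, and hence $x\in Y_w(r)$.*

*(b) $D_w(x_w,y_w)\le r$ for every $y\in\mathcal X$ with $L_w(y)<p_w^+\cdot x_w-r$.*

*(c) If $w$ is $r$-heavy in $x$, then $D_w(x_w,y_w)\le r$ for every $y\in Y_w(r)$.*

**Proof.** Part (a) is the regret bound in the scenario $p^-$. In (b), the second term of the minimum in (3) exceeds $r$. Since $g_w(x_w)\le r$, the first term is at most $r$. In (c), $L_w(y)\le C+r<p^+_w\cdot x_w-r$, so (b) applies. □

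### 3.2. Applicability of scenario-based solutions as approximations

The failure of the midpoint does not depend on ties or on zero regret. Take two unrelated tasks, two workers and an integer $K\ge3$. Task 1 takes a time in $[1,2K-1]$ for worker 1 and $K+1$ for worker 2. Task 2 takes $K+1$ for worker 1 and $K$ for worker 2. The unique midpoint optimum gives task $i$ to worker $i$ and has regret $K-2$. The opposite assignment has regret 1.

A scenario chosen according to the instance could do better. The following result determines by how much.

**Proposition 1.** *Let $n\ge3$.*

*(a) Every instance with $n$ tasks has a scenario in which every optimal solution $y$ satisfies $R(y)\le(n-1)R^*$.*

*(b) For every integer $s\ge1$ there is an instance with $n$ tasks, two workers, no precedence constraints and $R^*>0$ in which every solution $y$ that is optimal in some scenario satisfies $R(y)\ge(n-1-1/s)R^*$.*

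**Proof.** (a) Let $R(x)=R^*=r$ and $\Lambda=c(x,p^-)\le C+r$. Define a scenario by
$$p_{wt}=\begin{cases}\max\{p^-_{wt},\,p^+_{wt}-\tau_w\}&\text{if }x_{wt}=1,\\ p^+_{wt}&\text{otherwise,}\end{cases}$$
where $\tau_w\ge0$ is the smallest value for which $p_w\cdot x_w\le\Lambda$. It exists because this load is continuous in $\tau_w$ and eventually equals $p_w^-\cdot x_w$.

Let $y$ be optimal for $p$, so that $c(y,p)\le\Lambda$. Fix $w$. We show that $g_w(y_w)\le(n-1)r$. Let $S$ and $S'$ be the task sets of $w$ in $x$ and $y$, and write $q(S)=\sum_{t\in S}q_t$.

If $\tau_w=0$, then $p^+_w(S')\le\Lambda$, and Lemma 1(b) gives $g_w(y_w)\le r$. Assume now that $\tau_w>0$. Then $p_w(S)=\Lambda\ge p_w(S')$, and so
$$p^+_w(S'\setminus S)\le p_w(S\setminus S').\tag{4}$$
By Lemma 1(b), we are done whenever $D_w(y_w,x_w)=p^+_w(S'\setminus S)-p^-_w(S\setminus S')$ is nonpositive. This holds if $S'\subseteq S$, and by (4) it holds if $S\subseteq S'$. We may therefore assume that $|S\cap S'|\le n-2$. Two cases remain.

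1. If $\tau_w\le r$, then $p^+_w(S')\le\Lambda+(n-2)r$, and Lemma 1(b) gives $g_w(y_w)\le(n-1)r$.

2. Suppose that $\tau_w>r$. By the minimality of $\tau_w$, some task of $S$ is reduced by the full amount $\tau_w$. Hence $p^+_w(S)\ge\Lambda+\tau_w>L_w(y)+r$. Lemma 2(b) and (4) give
$$p_w^+(S\setminus S')\le r+p^-_w(S'\setminus S)\le r+p_w(S\setminus S').$$
Each task of $S\setminus S'$ is thus reduced by at most $r<\tau_w$, so it is at its lower bound. Now (4) says that $D_w(y_w,x_w)\le0$.

(b) Put $k=n-1$, $M=(k^2+2)s$ and $H=kM-(k+1)s+1$. The task times are as follows.

| | task $0$ | tasks $1,\dots,k$ |
|---|---|---|
| worker 1 | $M-s$ | $[M-ks,\,M]$ |
| worker 2 | $H+s$ | $H$ |

Write the uncertain times as $M-d_i$ with $d_i\in[0,ks]$, and let $d=d_1+\dots+d_k$. Let $x^i$ be the solution in which worker 2 performs task $i$ only. Then
$$c(x^0,p)=\max\{H+s,\;kM-d\},\qquad c(x^i,p)=\max\{H,\;kM-s-d+d_i\}\quad(i\ge1).$$
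These values are at most $kM$. In any other solution, either worker 1 performs all tasks, with load at least $kM+s$, or worker 2 has load at least $2H>kM$. So only $x^0,\dots,x^k$ can be optimal. Since $c(x^0,p)\le c(x^i,p)+s$ for all $i$ and $p$, we have $R^*\le R(x^0)\le s$.

However, $x^0$ is optimal in no scenario. If some $d_i<s$, both terms of $c(x^i,p)$ are smaller than the corresponding terms of $c(x^0,p)$. If all $d_i\ge s$, then $c(x^1,p)\le\max\{H,kM-ks\}=H+s-1$.

For $i\ge1$, take $d_i=ks$ and all other reductions equal to zero. Then $c(x^i,p)=H+ks-1$, while $c(x^j,p)=H$ for any $j\notin\{0,i\}$. Hence $R(x^i)\ge ks-1\ge(k-1/s)R^*$. Finally, a solution of regret zero would be optimal in every scenario, so it would be some $x^i$ with $i\ge1$. As $ks-1>0$, it follows that $R^*>0$. □

## 4. Approximation methods for the MMR-ALWABP

Both methods use a relaxed decision procedure, as in the dual approximation approach of Hochbaum and Shmoys (1987). A *$\rho$-test* takes an integer $r\ge0$ and either fails or returns a solution with $R(x)\le\rho r$. It is not allowed to fail when $r\ge R^*$.

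**Lemma 3.** *A $\rho$-approximation can be found with $O(\log(R^*+2))$ runs of a $\rho$-test.*

**Proof.** Run the test for $r=0,1,2,4,\dots$ until it succeeds. If it succeeds at $r=0$, stop. Otherwise bisect, keeping a failed value $r_0$ and a larger successful value $r_1$, until $r_1=r_0+1$. Since $r_0<R^*$ and $R^*$ is an integer, $r_1\le R^*$. Return the solution found for $r_1$. □

### 4.1. A 2-approximation

The condition $R(x)\le r$ quantifies over all alternative solutions. We replace it by a condition that needs only one precomputed number per worker:
$$b_w(r)=\min\{\mu_w\cdot z_w:\ z\in Y_w(r),\ g_w(z_w)\ge2r+1\},\tag{5}$$
with $b_w(r)=+\infty$ if there is no such $z$. Thus $b_w(r)/2$ is the smallest midpoint load at which worker $w$ can cause regret above $2r$ within $Y_w(r)$.

Let $F(r)$ be the set of all $x\in\mathcal X$ such that, for every $w\in W$,
$$p_w^-\cdot x_w\le C+r,\tag{6}$$
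$$p_w^+\cdot x_w\le C+2r\quad\text{or}\quad\mu_w\cdot x_w\le b_w(r)-1.\tag{7}$$

**Lemma 4.** *For every integer $r\ge0$,*
$$\{x\in\mathcal X:R(x)\le r\}\ \subseteq\ F(r)\ \subseteq\ \{x\in\mathcal X:R(x)\le2r\}.$$

**Proof.** Let $x\in F(r)$ and fix $w$. If the first alternative of (7) holds, then $g_w(x_w)\le2r$ by Lemma 1(b). Suppose that the second holds. By (6), $x\in Y_w(r)$, so $g_w(x_w)\ge2r+1$ would contradict the definition of $b_w(r)$. By integrality, $g_w(x_w)\le 2r$ again. Hence $R(x)\le2r$.

Now let $R(x)\le r$. Condition (6) holds by Lemma 2(a). Suppose that (7) fails for some $w$. Then $w$ is $r$-heavy in $x$, and there is $z\in Y_w(r)$ with $g_w(z_w)\ge2r+1$ and $\mu_w\cdot z_w\le\mu_w\cdot x_w$. Lemmas 1(c) and 2(c) give
$$D_w(z_w,x_w)\le D_w(x_w,z_w)\le r.$$
By Lemma 1(b), $g_w(z_w)\le g_w(x_w)+D_w(z_w,x_w)\le2r$, a contradiction. □

The reason for using (5) is that a *large* regret is witnessed by a single alternative solution. The threshold can therefore be computed by a compact program.

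**Theorem 1.** *A solution with $R(x)\le2R^*$ can be found by solving $O(m\log(R^*+2))$ MIPs of polynomial size, each containing at most two copies of the description of $\mathcal X$. In particular, the MMR-ALWABP has a deterministic polynomial-time 2-approximation algorithm with an ALWABP-2 oracle.*

**Proof.** One MIP gives $C$. By (3), $b_w(r)$ is the optimal value of
$$\text{minimize }\ \mu_w\cdot z_w\tag{8}$$
subject to $z,y\in\mathcal X$, $h\in\{0,1\}^T$ and
$$p^-_{w'}\cdot z_{w'}\le C+r\qquad\forall w'\ne w,\tag{9}$$
$$p^+_w\cdot z_w-p^-_{w'}\cdot y_{w'}\ge2r+1\qquad\forall w'\ne w,\tag{10}$$
$$p^+_w\cdot z_w-p^-_w\cdot y_w-(p^+_w-p^-_w)\cdot h\ge2r+1,\tag{11}$$
$$h_t\ge z_{wt}+y_{wt}-1\qquad\forall t\in T.\tag{12}$$
Indeed, (9) says that $z\in Y_w(r)$, and (10) says that $p_w^+\cdot z_w-L_w(y)\ge2r+1$. Subject to (12), the left side of (11) is largest for $h_t=z_{wt}y_{wt}$, and then it equals $D_w(z_w,y_w)$.

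After these $m$ programs have been solved, one more MIP finds a point of $F(r)$ or shows that $F(r)$ is empty. It has one binary variable $e_w$ for each worker with $b_w(r)<\infty$ and expresses (7) as
$$p^+_w\cdot x_w\le C+2r+U_we_w,\qquad\mu_w\cdot x_w\le b_w(r)-1+U_w(1-e_w),$$
where $U_w=1+\sum_t\mu_{wt}$. For the other workers, (7) always holds.

By Lemma 4, these $m+1$ programs form a 2-test, and Lemma 3 gives the first statement. The second follows from the equivalence of oracles noted in Section 2. □

The method also returns a lower bound, since the final value $r_1$ satisfies $r_1\le R^*\le R(x)\le2r_1$. It finds a solution of regret zero whenever one exists.

### 4.2. A method that only solves line balancing instances

Translating (8)–(12) into ALWABP-2 instances by a general reduction destroys the structure of the line. Specialized solvers, such as that of Vilà and Pereira (2014), exploit this structure. We now preserve it at an arbitrarily small loss in the factor.

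Call an ALWABP-2 instance *native* if it has at most $2m$ workers and its precedence graph is $G$ together with at most $m$ isolated tasks. A choice between two load constraints can be expressed in such an instance.

**Lemma 5.** *Suppose that each worker $w$ has a list of one or two pairs $(q,\beta)$, with $q\in\mathbb Q_{\ge0}^T$ and $\beta\in\mathbb Q_{\ge0}$. One native instance suffices to find an $x\in\mathcal X$ in which each worker satisfies $q\cdot x_w\le\beta$ for at least one listed pair, or to show that there is none.*

**Proof.** Scale each pair to integers. Replace $q_t$ by $(n+1)q_t+1$ and $\beta$ by $(n+1)\beta+n$, which does not change the binary solutions of the inequality. After dividing by the new $\beta$, we may assume that $\beta=1$ and that all $q_t$ are positive.

For each pair of worker $w$, create a copy of $w$ who can perform the tasks of $T_w$, with times $q$. If $w$ has two copies, add an isolated task of time 1 that only these two copies can perform.

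In a solution with cycle time at most 1, the copy that receives the added task does nothing else. Deleting these copies and tasks leaves the required $x$. Conversely, given such an $x$, assign the tasks of $w$ to a copy whose inequality holds. Give the added task, if there is one, to the other copy, and place that copy at the end of the line. The cycle time is then at most 1. A common scaling makes all times integers. □

By bisection on $\beta$, Lemma 5 lets us solve
$$\min\{q\cdot y_w:\ y\in\mathcal X,\ L_w(y)\le\tau\}\tag{13}$$
for rational $q\ge0$ and integer $\tau$ with polynomially many native calls. For $\tau<0$ the problem is infeasible.

We replace the threshold $b_w(r)$ by a fractional task set of small regret. Computing fractional minmax regret solutions through a separation oracle is an idea used for linear objectives by Mastin et al. (2014) and Ganesh et al. (2023).

Fix a rational $\varepsilon>0$ and an integer $r\ge0$, and put $k=\lfloor\varepsilon r\rfloor$. Define
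$$\lambda_w=\min_{y\in Y_w(r)}p^+_w\cdot y_w,\qquad Q_w=\operatorname{conv}\{y_w:y\in Y_w(r)\}+\mathbb R^T_{\ge0},$$
$$A_w=\{\lambda_w+j(k+1):\ j=0,1,\dots,\lfloor r/(k+1)\rfloor\}.$$
Note that $|A_w|\le1+1/\varepsilon$. For $a\in A_w$, let $K_w(a)$ be the polytope of all $\eta\in Q_w\cap[0,1]^T$ such that
$$p^+_w\cdot\eta\le a+k,\tag{14}$$
$$D_w(\eta,y_w)\le r\qquad\forall y\in\mathcal X\text{ with }L_w(y)\le a-r-1.\tag{15}$$

**Lemma 6.** *(a) If $R(x)\le r$ and $w$ is $r$-heavy in $x$, then $x_w\in K_w(a)$ for some $a\in A_w$. Moreover, $D_w(x_w,\eta)\le r$ for all $\eta\in Q_w\cap[0,1]^T$.*

*(b) If $a\in A_w$, $\eta\in K_w(a)$, $u\in\{0,1\}^T$ and $D_w(u,\eta)\le r$, then $g_w(u)\le2r+k$.*

**Proof.** (a) By Lemma 2(a), $x_w\in Q_w$ and $p^+_w\cdot x_w\ge\lambda_w$. Applying Lemmas 1(d) and 2(c) to a solution that attains $\lambda_w$ gives $p^+_w\cdot x_w\le\lambda_w+r$. Hence $a\le p^+_w\cdot x_w\le a+k$ for some $a\in A_w$. For this $a$, the vector $x_w$ satisfies (14), and it satisfies (15) by Lemma 2(b). The last claim follows from Lemma 2(c), because $D_w(x_w,\cdot)$ is affine and nonincreasing.

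(b) Lemma 1(d) and (14) give $p^+_w\cdot u\le a+k+r$. Let $y\in\mathcal X$. If $L_w(y)\ge a-r$, then $p^+_w\cdot u-L_w(y)\le2r+k$. Otherwise (15) applies, and Lemma 1(d) gives
$$D_w(u,y_w)\le D_w(u,\eta)+D_w(\eta,y_w)\le2r.$$
The claim follows from (3). □

**Theorem 2.** *For every rational $\varepsilon>0$, a solution with $R(x)\le(2+\varepsilon)R^*$ can be found in time polynomial in the input size and $1/\varepsilon$, with an ALWABP-2 oracle that is called on native instances only.*

**Proof.** We use Theorem 6.4.9 of Grötschel et al. (1988). It states that, for a rational polyhedron with a known bound on the encoding length of each defining inequality, linear optimization and separation reduce to each other in polynomial time. Optimization includes detecting emptiness and unboundedness.

The polyhedron $Q_w$ has binary vertices and unit extreme rays, so it is defined by inequalities of polynomial encoding length. The same then holds for $K_w(a)$. Minimizing $q\cdot\eta$ over $Q_w$ is unbounded along a unit ray if some $q_t<0$, and otherwise it is problem (13) with $\tau=C+r$. So we can compute $\lambda_w$ and separate over $Q_w$.

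For $\eta\in[0,1]^T$,
$$D_w(\eta,y_w)=p^+_w\cdot\eta-\sum_t\big[\eta_tp^+_{wt}+(1-\eta_t)p^-_{wt}\big]y_{wt}.$$
The bracketed coefficients are nonnegative, so separating (15) is again problem (13). We can therefore separate over $K_w(a)$, and hence find a rational point of it or show that it is empty.

The test is as follows. Give each worker $w$ the inequality $p^+_w\cdot x_w\le C+2r$. If some $K_w(a)$ with $a\in A_w$ is nonempty, choose any point $\eta$ in any such polytope. Give $w$ the second inequality $D_w(x_w,\eta)\le r$, which reads
$$\sum_t\big[(1-\eta_t)p^+_{wt}+\eta_tp^-_{wt}\big]x_{wt}\le r+p^-_w\cdot\eta.$$
Then apply Lemma 5 to these lists.

By Lemmas 1(b) and 6(b), any solution returned has regret at most $2r+k\le(2+\varepsilon)r$. Now suppose that some $x$ has $R(x)\le r$. Workers who are not $r$-heavy in $x$ satisfy their first inequality. By Lemma 6(a), every $r$-heavy worker has a second inequality and satisfies it, whichever $\eta$ was chosen. So the test does not fail. It is a $(2+\varepsilon)$-test, and Lemma 3 completes the proof. □

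## 5. Optimality of the factor 2

Since an NP oracle is available, a lower bound has to come from the second level of the polynomial hierarchy. The proof combines standard tools. The gap comes from a small-bias code of Alon et al. (1992); the use of pseudorandom constructions to create gaps at this level goes back to Umans (1999). The two encodings follow the classical reductions to subset sum (Karp, 1972) and to the precedence-constrained knapsack problem (Johnson and Niemi, 1983).

**Theorem 3.** *Fix a rational $\varepsilon\in(0,1)$. Given an MMR-ALWABP instance and a positive integer $N$, it is $\Sigma_2^p$-hard to distinguish $R^*\le(1+\varepsilon)N/2$ from $R^*=N$. This holds with two workers, uncertain times for one worker only and intervals of length at most 1, in each of the following cases:*

*(a) there are no precedence constraints;*

*(b) all task times are bounded by a polynomial in $n$.*

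*Consequently, no polynomial-time algorithm with an ALWABP-2 oracle guarantees a constant factor $\rho<2$, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

**Proof.** The following problem is $\Sigma_2^p$-complete (Stockmeyer, 1976): given a Boolean formula $\varphi(\alpha,\gamma)$, decide whether there is $\alpha\in\{0,1\}^k$ such that $\varphi(\alpha,\gamma)$ is false for every $\gamma$.

*Step 1: a gap in Hamming distance.* Let $\ell\ge1$ be the smallest integer with $2^\ell\ge k/\varepsilon$. Identify the field $\mathbb F$ of order $2^\ell$ with $\mathbb F_2^\ell$, and put $N=4^\ell$. Define $E(\alpha)\in\{0,1\}^N$ as follows: its coordinate $(\zeta,\zeta')\in\mathbb F^2$ is the inner product modulo 2 of $\sum_i\alpha_i\zeta^{i-1}$ and $\zeta'$.

For $\alpha\ne\alpha'$, the two polynomials agree at fewer than $k$ points $\zeta$. At every other $\zeta$, the two words differ for exactly half of the values $\zeta'$. Their Hamming distance therefore satisfies
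$$(1-\varepsilon)N/2\le\operatorname{dist}(E(\alpha),E(\alpha'))\le N/2.$$

Let $Z$ consist of all words $E(\alpha)$, together with the complements of those $E(\alpha)$ for which $\varphi(\alpha,\cdot)$ is satisfiable. Put
$$\operatorname{rad}(Z)=\min_{z\in Z}\max_{z'\in Z}\operatorname{dist}(z,z').$$
If $\alpha$ witnesses a yes-instance, then $E(\alpha)$ is within distance $(1+\varepsilon)N/2$ of every word of $Z$. In a no-instance, $Z$ is closed under complementation, so $\operatorname{rad}(Z)=N$.

The set $Z$ is the set of outputs of a circuit of polynomial size. Its inputs are $\alpha$, $\gamma$ and one extra bit. It outputs the complement of $E(\alpha)$ if the bit is 1 and $\varphi(\alpha,\gamma)$ is true, and it outputs $E(\alpha)$ otherwise. We may assume that it consists of NAND gates and has $N$ distinct output wires.

*Step 2: encoding the circuit by tasks.* We construct a task set $T'$ with precedence arcs, positive integer weights $\omega_t$ and a target $\beta$. It contains a task $(i,v)$ for each wire $i$ and each $v\in\{0,1\}$. Call $S\subseteq T'$ *balanced* if it is closed under predecessors and $\omega(S)=\beta$. The balanced sets will correspond to the evaluations of the circuit, with $(i,v)\in S$ exactly when wire $i$ has value $v$.

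In case (a), take binary variables $\xi_{i0},\xi_{i1}$ for each wire, with the equation $\xi_{i0}+\xi_{i1}=1$. For a gate with inputs $i,j$ and output $o$, take a new binary variable $\sigma$ and the equation
$$\xi_{i1}+\xi_{j1}+2\xi_{o1}+\sigma=3.$$
This equation is solvable in $\sigma$ exactly when the gate is evaluated correctly. All left sides lie between 0 and 5. Multiplying the equations by distinct powers of 6 and adding them therefore gives one equivalent equation. Its variables are the tasks, its coefficients are the weights, and its right side is $\beta$. There are no arcs.

In case (b), form a graph with a vertex $(i,v)$ for each wire and value, and a vertex for each gate and each correct assignment of values to its wires. Join two distinct vertices if they agree on all common wires. Let $\kappa$ be the total number of wires and gates. A clique has at most one vertex for each wire or gate, so the cliques of size $\kappa$ correspond to the evaluations of the circuit.

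Let $e\ge\binom\kappa2$ be the number of edges. The tasks are the vertices, with weight $e+1$, and the edges, with weight 1. Each edge is preceded by its two endpoints, and $\beta=(e+1)\kappa+\binom\kappa2$. A set of weight $\beta$ has exactly $\kappa$ vertices and $\binom\kappa2$ edges. Hence the balanced sets are the $\kappa$-cliques together with their edges. All weights are polynomially bounded.

*Step 3: the line.* Put $M=2N$, $\Omega=\omega(T')$ and $H=M(\Omega+1)$. A task $t\in T'$ takes time $M\omega_t$ for either worker, with one exception: if $t=(i,v)$ for an output wire $i$, its time for worker 1 lies in $[M\omega_t,M\omega_t+1]$.

Add a task of time $M(\Omega-\beta+1)$ that only worker 1 can perform, and a task of time $M(\beta+1)$ that only worker 2 can perform. In case (b), add an arc from the former to the latter, so that worker 1 comes first.

The feasible solutions correspond to the predecessor-closed sets $S\subseteq T'$ given to worker 1. At the lower bounds, the two loads are $H\pm M(\omega(S)-\beta)$. If $S$ is not balanced, the cycle time is at least $H+2N$ in every scenario. If $S$ is balanced and its evaluation has output $z\in Z$, the cycle time is
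$$H+\sum_{i=1}^N\theta_{i,z_i}\le H+N,$$
where $\theta_{i,v}\in[0,1]$ is the excess time of the task for output $i$ and value $v$.

Unbalanced solutions are thus never optimal and have regret at least $N$. A balanced solution with output $z$ has regret
$$\max_{z'\in Z}\max_\theta\sum_i(\theta_{i,z_i}-\theta_{i,z'_i})=\max_{z'\in Z}\operatorname{dist}(z,z')\le N.$$
Hence $R^*=\operatorname{rad}(Z)$, which proves the hardness claim.

Finally, suppose that an oracle algorithm guarantees a factor $\rho<2$, and choose $\varepsilon$ with $\rho(1+\varepsilon)<2$. Its output $x$ satisfies $R(x)<N$ exactly on the yes-instances. By (3), the condition $R(x)\ge N$ is in NP, so one more oracle call decides the instance. □

## 6. Conclusions

Given an exact solver for the deterministic problem, the MMR-ALWABP can be approximated within a factor 2 in polynomial time. No smaller constant is possible unless the polynomial hierarchy collapses. The guarantee that Pereira (2018) showed to fail for the midpoint scenario is thus recovered, although no method restricted to optimal solutions of scenarios can guarantee a factor below $n-1$. The midpoint times remain useful, but as load limits for individual workers in (7).

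The proof of Theorem 1 uses no property of $\mathcal X\subseteq\{0,1\}^{W\times T}$ other than a compact integer description. It therefore covers minmax regret makespan scheduling on unrelated machines, as well as lines with additional assignment restrictions. It does require the times of different workers to vary independently.

Three questions remain open:

- Can the $\varepsilon$ in Theorem 2 be removed while using native instances only?
- Which factor is attainable when all workers share the same uncertain task times, as in simple assembly line balancing?
- How does the method of Section 4.1 perform in practice? We have not tested it. Its solution and lower bound could be used to initialize an exact cutting plane method.

## References

Alon, N., Goldreich, O., Håstad, J., Peralta, R., 1992. Simple constructions of almost k-wise independent random variables. Random Struct. Algorithms 3, 289–304.

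Borba, L., Ritt, M., 2014. A heuristic and a branch-and-bound algorithm for the assembly line worker assignment and balancing problem. Comput. Oper. Res. 45, 87–96.

Conde, E., 2010. A 2-approximation for minmax regret problems via a mid-point scenario optimal solution. Oper. Res. Lett. 38, 326–327.

Deineko, V.G., Woeginger, G.J., 2010. Pinpointing the complexity of the interval min-max regret knapsack problem. Discrete Optim. 7, 191–196.

Ganesh, A., Maggs, B.M., Panigrahi, D., 2023. Robust algorithms for TSP and Steiner tree. ACM Trans. Algorithms 19 (2).

Gao, C., Wang, W., Shi, L., 2020. Robust optimization on unrelated parallel machine scheduling with setup times. arXiv:2010.11839.

Grötschel, M., Lovász, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer, Berlin.

Grüne, C., Orlin, J.B., Wulf, L., 2026. Linear objective problems: a complexity framework for bilevel optimization. arXiv:2611.11375.

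Grüne, C., Wulf, L., 2023. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. arXiv:2311.10540.

Hochbaum, D.S., Shmoys, D.B., 1987. Using dual approximation algorithms for scheduling problems: theoretical and practical results. J. ACM 34, 144–162.

Johnson, D.S., Niemi, K.A., 1983. On knapsacks, partitions, and a new dynamic programming technique for trees. Math. Oper. Res. 8, 1–14.

Karp, R.M., 1972. Reducibility among combinatorial problems. In: Complexity of Computer Computations. Plenum, New York, pp. 85–103.

Kasperski, A., Zieliński, P., 2006. An approximation algorithm for interval data minmax regret combinatorial optimization problems. Inf. Process. Lett. 97, 177–180.

Kasperski, A., Zieliński, P., 2026. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935.

Klasing, R., Mömke, T., Naquin, É., 2026. A reusable framework for robust approximation algorithms in the interval uncertainty model. arXiv:2609.11621.

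Mastin, A., Jaillet, P., Chin, S., 2014. Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043.

Miralles, C., García-Sabater, J.P., Andrés, C., Cardós, M., 2007. Advantages of assembly lines in sheltered work centres for disabled: a case study. Int. J. Prod. Econ. 110, 187–197.

Pereira, J., 2018. The robust (minmax regret) assembly line worker assignment and balancing problem. Comput. Oper. Res. 93, 27–40.

Stockmeyer, L.J., 1976. The polynomial-time hierarchy. Theor. Comput. Sci. 3, 1–22.

Umans, C., 1999. Hardness of approximating $\Sigma_2^p$ minimization problems. In: Proc. 40th IEEE Symposium on Foundations of Computer Science, pp. 465–474.

Vilà, M., Pereira, J., 2014. A branch-and-bound algorithm for assembly line worker assignment and balancing problems. Comput. Oper. Res. 44, 105–114.

Xu, X., Cui, W., Lin, J., Qian, Y., 2013. Robust makespan minimisation in identical parallel machine scheduling problem with interval data. Int. J. Prod. Res. 51, 3532–3548.
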